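# Selection and PAC Learning under User-level Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a class of $k$ hypotheses when each of $n$ users holds $m$ examples and must protect all of them under $\varepsilon$-local differential privacy (LDP). It is known that about $k$ users are needed when $m=1$, and that about $\log k$ users suffice when $m$ is large. We determine the trade-off in between. Let $\varepsilon\le1$, and let $R=n\varepsilon^2/\log k$ lie between a constant and $k^{0.9}$. The optimal excess error of a non-interactive protocol, when nontrivial, is $\Theta(\log k/\sqrt{m\log R})$ in the agnostic case and $\Theta(\log^2k/(m\log R))$ in the realizable case. One bit per user attains these rates. The lower bounds allow improper learning and, once $R\ge\log k$, arbitrary interaction. In particular, $k^{\Omega(1)}$ users may be needed even when every user has enough data to learn alone. We also obtain tight interactive rates for $\varepsilon>1$. As a by-product, replicable learning of $k$ classifiers requires $\Omega(\log^2k)$ examples even in the realizable case.

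## 1 Introduction

Choosing a nearly best hypothesis from a finite list is a basic step in learning. With a trusted curator it can be done privately from $O(\log k)$ examples [14, 19]. In the local model, where users randomize their own data, it takes $\Omega(k)$ users with one example each [11, 22]. Since $k$ is usually exponential in the size of a model, this is a central obstacle to locally private learning.

Users often hold many examples. Ghazi, Kumar and Manurangsi [10] showed that this can remove the obstacle: with enough examples each, logarithmically many users suffice. Their result leaves open how many examples are enough, and what happens with fewer.

A natural guess is that the problem becomes easy as soon as one user can solve it alone. This is true for testing, where users can simply vote [7], and a similar transition occurs in sparse estimation [15, 18]. In learning, however, there may be many good answers, and each user may find a different one.

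> *How many examples must each user hold before a small number of locally private users can learn?*

We give a tight answer, and it refutes the guess. One user reaches excess error $\alpha$ with $m=O(\log k/\alpha^2)$ examples. From that point on, the number of users that a non-interactive protocol needs is, up to a constant factor,
$$
\frac{\log k}{\varepsilon^2}\cdot\exp\left(\Theta\left(\frac{\log^2k}{m\alpha^2}\right)\right).
$$
Interaction can change $n\varepsilon^2$ at most polynomially. Thus, in the worst case, $k^{o(1)}$ private users together learn less accurately than any one of them could alone.

**Organization.** Section 1.1 sets up the model, and Section 2 compares our results with earlier work. Sections 3 and 4 give the protocols for $\varepsilon\le1$ and $\varepsilon>1$. Section 5 contains the lower bounds. The appendices complete all proofs.

### 1.1 Problem setup and preliminaries

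Logarithms are natural, and $c,C$ denote positive absolute constants. Throughout, $k$ exceeds a sufficiently large absolute constant.

Let $H$ be a class of at most $k$ classifiers $h:\mathcal X\to\{\pm1\}$. For a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$, write $\mathrm{err}(g)=\Pr_{\mathcal D}[g(x)\ne y]$ and $\mathrm{opt}=\min_{h\in H}\mathrm{err}(h)$. The users hold independent batches $S_1,\dots,S_n\sim\mathcal D^m$.

A protocol uses public randomness $U$, which includes the server's coins. In each round, $U$ and the past messages determine a user. That user sends a message, from a countable set, that may also depend on its batch and its private coins. Users may speak many times. After finitely many rounds, the server outputs a classifier determined by $U$ and the transcript $T$. The protocol is **non-interactive** if each user sends one message without seeing the others. It is **proper** if its output lies in $H$.

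**Definition 1.** A protocol is user-level $\varepsilon$-LDP if, for every value of $U$, replacing one user's whole batch changes the probability of each transcript by a factor of at most $e^\varepsilon$.

Fix $\eta\in[0,1]$. The **minimax excess error** $\mathcal E_{\rm int}$ is the infimum of all $\alpha$ with the following property. For every class $H$, some user-level $\varepsilon$-LDP protocol outputs a classifier $g$ with
$$
\Pr[\mathrm{err}(g)\le\mathrm{opt}+\alpha]\ge2/3\qquad\text{whenever }\mathrm{opt}\le\eta .
$$
We define $\mathcal E_{\rm ni}$ in the same way for non-interactive protocols. The realizable case is $\eta=0$, and the agnostic case is $\eta=1$. Our rates are expressed through
$$
R=\frac{n\varepsilon^2}{\log k},\qquad \Phi(r)=\min\{1,\ r\sqrt\eta+r^2\}.
$$
Changing $r$ by a constant factor changes $\Phi(r)$ by at most a constant factor.

We use Pinsker's inequality and the Bretagnolle–Huber inequality [21, Chapter 2]:
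$$
d_{\rm TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad \sum_x\min\{P(x),Q(x)\}\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}. \tag{1}
$$

## 2 Prior work and our results

For $m=1$, locally private learning is polynomially equivalent to statistical query learning [14]. Ullman [22] showed that non-interactive selection needs $\Theta(k\log k/(\alpha^2\varepsilon^2))$ users. Selecting among $k$ distributions also takes $\Omega(k)$ users [11, 20].

At the other end, Ghazi, Kumar and Manurangsi [10] use shared randomness to make most users find the same hypothesis. Combining their reduction with the replicable learners of Bun et al. [6] gives $\tilde O(\log k/\varepsilon^2)$ users with $m=\tilde O(\log^2k/\alpha^2)$. The trade-off between $n$ and $m$ has been studied in the central model [9], where few users suffice even for $m=1$.

Known lower bounds do not explain the range between $m\approx\log k$ and $m\approx\log^2k$. Feldman and Ghazi [8] separate $m$ examples per user from $m+1$, but their hard problem is one that a single user cannot solve. Bun et al. [6] prove a nearly quadratic lower bound for agnostic replicable learning. Their instance is based on one-way marginals, which polylogarithmically many locally private users can estimate even when $m=1$. We know of no earlier bound that requires more than polylogarithmically many users once each can learn alone.

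**Our results.** The table summarizes the rates. In each row, the minimax excess error is $\Theta(\Phi(r))$.

| Privacy | Regime | Protocols | $r^2$ | Result |
|---|---|---|---|---|
| $\varepsilon\le1$ | $C\le R\le k^{0.9}$ | non-interactive | $\dfrac{\log^2k}{m\log R}$ | Theorem 2 |
| $\varepsilon\le1$ | $\log k\le R\le k^{0.9}$ | interactive | $\dfrac{\log^2k}{m\log R}$ | Theorem 2 |
| $\varepsilon\le1$ | $R\ge Ck\log(2m)$, $\eta=1$ | non-interactive | $\dfrac{k}{mR}$ | Theorem 3 |
| $\varepsilon>1$ | $n\ge\log^2k$, $\ ne^\varepsilon\le k^{1/4}$ | interactive | $\dfrac{\log^2k}{m(\varepsilon+\log n)}$ | Theorem 4 |

For comparison, one user without privacy achieves $r^2=\log k/m$.

**Dependence on $m$.** Suppose that $\varepsilon\le1$ and $n\varepsilon^2=\log^bk$ for a constant $b\ge2$. For small $\alpha$, the number of examples needed per user is
$$
\Theta\left(\frac{\log^2k}{\alpha^2\log\log k}\right)\ \text{(agnostic)},\qquad \Theta\left(\frac{\log^2k}{\alpha\log\log k}\right)\ \text{(realizable)}.
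$$

**Dependence on $n$ and $\varepsilon$.** Up to $R=k^{0.9}$, users count only through their logarithm: doubling $m$ has the same effect on $r$ as squaring $R$. The rate depends on the product $nm$ only when $R$ is about $k$ or larger. For $\varepsilon>1$, one more unit of privacy budget is worth a constant factor in the number of users.

**What remains open.** Our bounds differ by logarithmic factors for $k^{0.9}<R<Ck\log(2m)$. For interactive protocols with $C\le R<\log k$, they differ by at most $O(\sqrt{\log\log k})$ in $r$. We do not know whether Theorem 4 needs interaction. Our protocols use public randomness and take time polynomial in $k$.

### 2.1 Connection to replicability and statistical queries

The lower bound rests on one variance inequality that does not involve privacy. It therefore applies to two other models. An *$m$-wise statistical query* [8] is a function $f$ of a batch with values in $[-1,1]$. It is answered by $\mathbb E f(S)$, up to a given tolerance.

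**Theorem 1.** There is a class of at most $k$ classifiers for which the following hold. In both parts, the learner's guarantee is required for every $\mathcal D$ with $\mathrm{opt}\le\eta$.

1. Let $k^{-0.9}\le\zeta\le1/2$. Run a learner on two independent samples of size $m$, using the same coins. If, with probability at least $\zeta$, both runs return the same classifier and it has excess error at most $\alpha$, then
$$\alpha\ge c\,\Phi\big(\log k/\sqrt{m\log(1/\zeta)}\big).$$
2. Let $2\le Q\le k^{0.3}$. If a learner makes $Q$ adaptive $m$-wise queries of tolerance $1/Q$ and has excess error at most $\alpha$ with probability at least $2/3$, then
$$\alpha\ge c\,\Phi\big(\log k/\sqrt{m\log Q}\big).$$

Take $\eta=0$ and $\zeta=1/2$ in the first part. It shows that replicable [12] realizable learning needs $\Omega(\log^2k/\alpha)$ examples for small $\alpha$, even for improper learners. This matches the quadratic dependence on $\log k$ in the upper bound of [6]. The best earlier realizable lower bound that we know is close to $\log^{3/2}k$ [16]. The proof is in Appendix D.

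### 2.2 Our approach

Call a family of statistics $\hat s(h)$ of a batch **concentrated around $s(h)$** if, for every $h$ and $t\ge0$,
$$
\Pr[\hat s(h)\ge s(h)+t]\le e^{-mt^2},\qquad \Pr[\hat s(h)\le s(h)-t]\le e^{-mt^2}. \tag{2}
$$
No independence between hypotheses is assumed.

**Observation 1.** The square root of the empirical error of $h$ is concentrated around $\sqrt{\mathrm{err}(h)}$.

This follows from the Chernoff bound and $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(p))\ge(\sqrt x-\sqrt p)^2$. A hypothesis whose score $\sqrt{\mathrm{err}(h)}$ is within $r$ of the minimum has excess error at most $2\Phi(r)$.

In our protocol, users sample a hypothesis with weights $e^{-\lambda\hat s(h)}$, using shared coins. This costs about $\log k/\lambda$ in score, and users agree with probability $e^{-O(\lambda^2/m)}$. The server can detect agreement among an $R^{-c}$ fraction of users, so we can take $\lambda\approx\sqrt{m\log R}$.

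The lower bound starts from the following consequence of Cauchy–Schwarz.

**Observation 2.** For all distributions $P,P'$ and functions $f$, we have $(\mathbb E_Pf-\mathbb E_{P'}f)^2\le\chi^2(P\|P')\,\mathrm{Var}_{P'}f$.

We give each hypothesis an independent random quality level. Each level is rarer than the one below it by a factor $q\approx R^{-2}$, and adjacent levels are about $\sqrt{\log R/m}$ apart. A hypothesis that looks good to a user is then probably a lucky member of a lower level. Observation 2 charges the signal at each level to the noise at the level below, which has much more prior mass. The resulting bound depends on neither the number of levels nor the number of hypotheses. Among $k$ hypotheses, about $\log k/\log R$ levels are occupied, so the best one has advantage $\log k/\sqrt{m\log R}$.

**Connection to earlier techniques.**

1. *Protocols.* Voting after correlated sampling is due to [10], and [6] applies correlated sampling to private learners such as the exponential mechanism [19]. We use the coupling by exponential variables (see [17]) and a one-bit frequency estimator in the style of [4]. We analyze this combination when agreement is rare. For $\varepsilon>1$ we use prefix search, which is familiar from private heavy hitters [3].
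2. *Lower bounds.* The main new ingredient is the prior with many levels, together with its variance inequality. We combine it with the tensorization of maximal correlation [23], the product form of interactive transcripts (see [13]), a divergence taken from the reference law as in [5], and a standard tensorization argument for information contraction [2].

## 3 Algorithms for the high privacy regime ($\varepsilon\le1$)

**Theorem 2.** If $\varepsilon\le1$ and $C\le R\le k^{0.9}$, then for all $m$ and $\eta$,
$$
\mathcal E_{\rm ni}=\Theta\left(\Phi\left(\frac{\log k}{\sqrt{m\log R}}\right)\right).
$$
If also $R\ge\log k$, then $\mathcal E_{\rm int}$ has the same order. The rate is attained by a proper non-interactive protocol with one bit per user.

This section proves the upper bounds. The lower bounds are in Section 5.

### 3.1 Few users ($R\le k$)

Set
$$
a=\sqrt{\tfrac1{18}\log R}\ge1,\qquad \lambda=a\sqrt m,\qquad \tau=\tfrac14e^{-3a^2}=\tfrac14R^{-1/6}.
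$$
Divide the users into $G=\lceil6/\tau\rceil$ groups of size $n'=\lfloor n/G\rfloor$. The public randomness contains independent $\mathrm{Exp}(1)$ variables $\xi_{b,h}$ for each group $b$ and hypothesis $h$. It also contains independent uniform signs $\sigma_i(h)$ for each user $i$.

1. *Voting.* User $i$ in group $b$ computes its scores and sets $h_i=\arg\min_h\xi_{b,h}\,e^{\lambda\hat s(h)}$.
2. *Privatization.* It sends $Y_i=\sigma_i(h_i)$ with probability $e^\varepsilon/(e^\varepsilon+1)$, and the opposite sign otherwise.
3. *Estimation.* The server computes
$$
\hat v_b(h)=\frac{e^\varepsilon+1}{e^\varepsilon-1}\cdot\frac1{n'}\sum_{i\text{ in group }b}Y_i\,\sigma_i(h).
$$
It outputs the hypothesis $\hat h$ from a pair $(b,h)$ that maximizes $\hat v_b(h)$.

The second step is randomized response, so the protocol is user-level $\varepsilon$-LDP.

**Proposition 1.** Let $C\le R\le k$, and let the scores satisfy (2). With probability at least $2/3$,
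$$
s(\hat h)\le\min_hs(h)+\frac{30\log k}{\sqrt{m\log R}} .
$$

The proof is in Appendix A. With Observation 1, this gives the upper bound in Theorem 2.

The proposition also applies to selecting among distributions $p_1,\dots,p_k$, given samples from $p$. Following Yatracos [24], let $W(h)=\max_A|p(A)-p_h(A)|$, where $A$ ranges over the sets $\{p_i>p_j\}$. Let $\hat s(h)$ be the empirical version of $W(h)$, and let $s(h)=\mathbb E\hat s(h)$. McDiarmid's inequality gives (2), and $|s(h)-W(h)|=O(\sqrt{\log k/m})$. Since $d_{\rm TV}(p_h,p_{h'})\le W(h)+W(h')$ and $W(h)\le d_{\rm TV}(p,p_h)$, the output satisfies
$$
d_{\rm TV}(p,p_{\hat h})\le3\min_hd_{\rm TV}(p,p_h)+O\big(\log k/\sqrt{m\log R}\big).
$$
We do not claim that this last bound is tight.

### 3.2 Many users

With enough users, it is optimal to estimate each error separately.

**Theorem 3.** If $\varepsilon\le1$, $\eta=1$ and $R\ge Ck\log(2m)$, then $\mathcal E_{\rm ni}=\Theta\big(\sqrt{k/(mR)}\big)$.

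For the upper bound we use the coin estimator of Acharya, Liu and Sun [1, Section 3.1 and Appendix A.1]. Given $n'\ge C\log(2m)/\varepsilon^2$ users with $m$ flips each, it is non-interactive, user-level $\varepsilon$-LDP, and has mean squared error $O(1/(mn'\varepsilon^2))$.

Assign $\Theta(\log k)$ disjoint groups, each of size $\Theta(R/(k\varepsilon^2))$, to every hypothesis. Take the median of their estimates of its error. By the Chebyshev and Hoeffding inequalities, all $k$ medians are accurate to $O(\sqrt{k/(mR)})$ with probability at least $2/3$. The server outputs the hypothesis with the smallest median.

## 4 Algorithms for the low privacy regime ($\varepsilon>1$)

**Theorem 4.** If $\varepsilon>1$, $n\ge\log^2k$ and $ne^\varepsilon\le k^{1/4}$, then for all $m$ and $\eta$,
$$
\mathcal E_{\rm int}=\Theta\left(\Phi\left(\frac{\log k}{\sqrt{m(\varepsilon+\log n)}}\right)\right).
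$$
The rate is attained by a proper protocol in which each user speaks at most once.

If $\varepsilon\le4\log n$, run the protocol of Section 3.1 with privacy parameter 1. Its value of $R$ is $n/\log k\ge\sqrt n$, whose logarithm is at least $(\varepsilon+\log n)/10$. This gives the upper bound.

If $\varepsilon>4\log n$, a single user can reliably announce part of the name of a hypothesis. Set
$$
K=\lfloor e^{\varepsilon/2}\rfloor,\qquad L=\lceil\log k/\log K\rceil\le n,\qquad \lambda=\sqrt{m\log K}.
$$
Give the hypotheses distinct names in $[K]^L$. Users $i=1,\dots,L$ act in turn.

1. Let $A$ be the set of hypotheses whose names begin with the $i-1$ symbols announced so far. Split it into $A_1,\dots,A_K$ according to the next symbol.
2. User $i$ finds a symbol $j$ that maximizes $\sum_{h\in A_j}e^{-\lambda\hat s(h)}$.
3. It announces $j$ with probability $e^\varepsilon/(e^\varepsilon+K-1)$, and a uniformly random other symbol otherwise.

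The server outputs the hypothesis with the announced name, or an arbitrary one if there is none. The last step makes the protocol user-level $\varepsilon$-LDP.

**Proposition 2.** If the scores satisfy (2), then with probability at least $2/3$,
$$
s(\hat h)\le\min_hs(h)+\frac{40\log k}{\sqrt{m\log K}}.
$$

The proof is in Appendix B. Since $\log K\ge\varepsilon/4\ge(\varepsilon+\log n)/5$, the upper bound in Theorem 4 follows.

## 5 Lower bound

Let $d=\lfloor k/2\rfloor$ and $\mathcal X=\{\pm1\}^d\cup\{\bot\}$. The class consists of the $2d$ literals $x\mapsto\pm x_i$, each taking the value $+1$ at $\bot$.

The hard distributions have four parameters: an integer $J\ge1$, a ratio $q\in(0,1/4]$, and $\beta,\gamma\in(0,1]$. Define levels
$$
\mu_j=\beta\left(1-(1-j/J)^2\right),\qquad \mu_{-j}=-\mu_j\qquad(0\le j\le J).
$$
Draw $\theta_1,\dots,\theta_d$ independently from the law $\nu(j)\propto q^{|j|}$ on $\{-J,\dots,J\}$.

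An example from $\mathcal D_\theta$ is $(\bot,+1)$ with probability $1-\gamma$. Otherwise it is $(yw,y)$, where $y$ is a uniform sign and $w\in\{\pm1\}^d$ has independent coordinates with means $\mu_{\theta_i}$.

The key lemma says that the mean of any bounded statistic of a batch barely depends on $\theta$. The dimension $d$ does not appear in it.

**Lemma 1.** Let $f_1,f_2,\dots$ be real functions of a batch, with $\sum_lf_l(S)^2\le1$ for every $S$. Then, for $S\sim\mathcal D_\theta^m$,
$$
\sum_l\mathrm{Var}_\theta\big(\mathbb E[f_l(S)\mid\theta]\big)\le\kappa:=\min\left\{1,\ 8q\left(e^{4m\gamma\beta^2/J^2}-1\right)\right\}.
$$

**Number of levels.** For a parameter $B\ge2$, set
$$
q=\max\{B^{-2},3/d\},\qquad J=\left\lfloor\frac{\log(d/3)}{\log(1/q)}\right\rfloor\ge1 .
$$
Then
$$
dq^J\ge3,\qquad J\log(1/q)\ge\tfrac12\log(d/3)\ge\tfrac14\log k. \tag{3}
$$
The normalizing constant of $\nu$ lies in $[1,2]$, so $\Pr[|\theta_i|=J]\ge q^J$. Hence, with probability at least $1-e^{-3}>0.95$, some coordinate has $|\theta_i|=J$. On this event, $\mathrm{opt}=\gamma(1-\beta)/2$.

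**What a learner must achieve.** For any classifier $g$, define
$$
g^{\rm o}(w)=\tfrac12\big(g(w)-g(-w)\big),\qquad \mathrm{cor}_\theta(g)=\mathbb E[g^{\rm o}(w)\mid\theta].
$$
Then $\mathrm{err}(g)\ge\gamma(1-\mathrm{cor}_\theta(g))/2$. Suppose that $\gamma(1-\beta)/2\le\eta$ and that a learner has excess error below $\gamma\beta/4$ with probability at least $2/3$. Averaging over $\theta$, its output satisfies
$$
\Pr[\mathrm{cor}_\theta(g)>\beta/2]\ge\tfrac23\cdot0.95>0.63. \tag{4}
$$

**Lemma 2.** The output of a user-level $\varepsilon$-LDP protocol cannot satisfy (4) in either of these cases:

1. The protocol is arbitrary, and $ne^\varepsilon(e^\varepsilon-1)^2\kappa\le1/50$.
2. The protocol is non-interactive, $\varepsilon\le1$, and $R\kappa\le2^{-15}$.

Lemmas 1 and 2 are proved in Appendix C.

**Choice of $\beta$ and $\gamma$.** Define $r_B$ by
$$
r_B^2=\frac{J^2}{4m}\log\left(1+\frac1{qB}\right).
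$$
If $r_B^2\ge\eta$, take $\beta=1$ and $\gamma=\min\{1,r_B^2\}$. Otherwise, take $\gamma=\eta$ and $\beta=r_B/\sqrt\eta$. In both cases $\gamma\beta^2\le r_B^2$, and
$$
\gamma(1-\beta)/2\le\eta,\qquad \gamma\beta\ge\tfrac12\Phi(r_B),\qquad \kappa\le8/B. \tag{5}
$$
So whenever Lemma 2 applies, the minimax excess error is at least $\Phi(r_B)/8$.

It remains to bound $r_B$. If $B^2\le d/3$, then $1/(qB)=B$, and (3) gives $J\ge\log k/(8\log B)$. If $B^2>d/3$, then $J=1$, $r_B^2=\frac1{4m}\log(1+\frac d{3B})$, and $\log B\ge\frac14\log k$. For large $k$, these two cases give
$$
r_B^2\ge\frac{\log^2k}{400\,m\log B}\quad(2\le B\le k^{0.95}),\qquad r_B^2\ge\frac{d}{24\,mB}\quad(B\ge k). \tag{6}
$$

**Proof of the lower bounds in Theorems 2–4.**

- *Non-interactive, $\varepsilon\le1$.* Take $B=2^{18}R$, so that $R\kappa\le2^{-15}$. The first bound in (6) gives Theorem 2, and the second gives Theorem 3.
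- *Interactive, $\varepsilon\le1$.* Here $e^\varepsilon(e^\varepsilon-1)^2\le9\varepsilon^2$. Take $B=3600\,n\varepsilon^2$. For $\log k\le R\le k^{0.9}$, we have $B\le k^{0.95}$ and $\log B=O(\log R)$. This completes Theorem 2.
- *Interactive, $\varepsilon>1$.* Take $B=400\,ne^{3\varepsilon}\le400k^{3/4}$. Then $\log B=O(\varepsilon+\log n)$, which gives Theorem 4. ∎

The condition $R\ge C$ in Theorem 2 is necessary up to its constant. If $R\le2^{-15}$, take $B=2$ and $\beta=\gamma=1$. Since $\kappa\le1$, Lemma 2 gives $\mathcal E_{\rm ni}\ge1/4$ for every $m$.

## A Detailed proofs for $\varepsilon\le1$

### A.1 Agreement between users

**Lemma 3.** Suppose that (2) holds and $\lambda=a\sqrt m$ with $a\ge1$. Then for every $h$,
$$
\lambda\,\mathbb E[\hat s(h)-s(h)]\le a^2,\qquad \mathbb E\,e^{\lambda(s(h)-\hat s(h))}\le e^{2a^2}.
$$

*Proof.* Integrate the tails. The first quantity is at most $\lambda\int_0^\infty e^{-mt^2}dt\le a$. The second is at most
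$$
1+\int_0^\infty\lambda e^{\lambda t-mt^2}dt\le1+\sqrt\pi\,a\,e^{a^2/4}\le e^{2a^2}.\qquad∎
$$

Let $\pi(h)\propto e^{-\lambda s(h)}$ and $\hat\pi(h)\propto e^{-\lambda\hat s(h)}$ be probability distributions on $H$. For independent $\mathrm{Exp}(1)$ variables $\xi=(\xi_h)$, write $\mathrm{pick}(\pi,\xi)=\arg\min_h\xi_h/\pi(h)$. A user's vote is $\mathrm{pick}(\hat\pi,\xi)$.

**Lemma 4.** Over the batch and $\xi$, we have $\Pr[\mathrm{pick}(\hat\pi,\xi)=\mathrm{pick}(\pi,\xi)]\ge\frac14e^{-3a^2}=\tau$.

*Proof.* Fix the batch. Both picks equal $h$ when, for every $h'\ne h$,
$$
\xi_{h'}>\xi_h\max\left\{\frac{\pi(h')}{\pi(h)},\frac{\hat\pi(h')}{\hat\pi(h)}\right\}.
$$
Integrating over $\xi_h$ shows that this event has probability
$$
\left(\sum_{h'\in H}\max\left\{\frac{\pi(h')}{\pi(h)},\frac{\hat\pi(h')}{\hat\pi(h)}\right\}\right)^{-1}\ge\left(\frac1{\pi(h)}+\frac1{\hat\pi(h)}\right)^{-1}\ge\frac{\min\{\pi(h),\hat\pi(h)\}}2 .
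$$
Summing over $h$ and using (1), the picks agree with probability at least $\frac14e^{-\mathrm{KL}(\pi\|\hat\pi)}$. Moreover,
$$
\mathrm{KL}(\pi\|\hat\pi)=\lambda\sum_h\pi(h)\big(\hat s(h)-s(h)\big)+\log\sum_h\pi(h)e^{\lambda(s(h)-\hat s(h))}.
$$
The weights $\pi$ do not depend on the batch. By Lemma 3 and concavity of the logarithm, the expected divergence is at most $3a^2$. Convexity of $x\mapsto e^{-x}$ finishes the proof. ∎

### A.2 Proof of Proposition 1

Let $v_b(h)$ be the probability that a user in group $b$ votes for $h$, given the exponential variables. Note that $G\le25R^{1/6}\le k$. Each of the following three events has probability at least $0.95$.

*Some pair has $v_b(h)\ge\tau/2$.* The variables $\max_hv_b(h)$ are independent across groups and lie in $[0,1]$. By Lemma 4, each has mean at least $\tau$, so each is at least $\tau/2$ with probability at least $\tau/2$. All groups fail with probability at most $(1-\tau/2)^G\le e^{-3}$.

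*Every pair has $|\hat v_b(h)-v_b(h)|\le\tau/8$.* Condition on the exponential variables. Then $\hat v_b(h)$ is an average of $n'$ independent terms with mean $v_b(h)$ and magnitude at most $3/\varepsilon$. By Hoeffding's inequality, the event fails with probability at most $2k^2\exp(-n'\tau^2\varepsilon^2/1152)$. Since $n'\tau^2\varepsilon^2\ge\sqrt R\log k/800$, this is at most $0.05$ for $R\ge C$.

*Every $\xi_{b,h}$ lies in $[k^{-3},k^3]$.* This fails with probability at most $2Gk\cdot k^{-3}\le2/k$.

Assume all three events. The pair $(b,\hat h)$ chosen by the server then has $v_b(\hat h)\ge\tau/4$.

Let $h^*$ minimize $s$, and put $t=\sqrt{\log(16/\tau)/m}\le3a/\sqrt m$. For a fresh batch, the events $\hat s(\hat h)\le s(\hat h)-t$ and $\hat s(h^*)\ge s(h^*)+t$ have total probability at most $\tau/8$. So some batch avoids both and votes for $\hat h$ in group $b$. For that batch,
$$
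\lambda\big(\hat s(\hat h)-\hat s(h^*)\big)\le\log(\xi_{b,h^*}/\xi_{b,\hat h})\le6\log k .
$$
Using $a^2\le(\log k)/18$, we conclude that
$$
s(\hat h)-s(h^*)\le\frac{6a}{\sqrt m}+\frac{6\log k}{a\sqrt m}\le\frac{7\log k}{a\sqrt m}\le\frac{30\log k}{\sqrt{m\log R}}.\qquad∎
$$

## B Missing proofs for $\varepsilon>1$

*Proof of Proposition 2.* Each announcement differs from the intended symbol with probability at most $Ke^{-\varepsilon}\le n^{-2}$. So, except with probability $1/n$, the protocol agrees with its noiseless version. We analyze that version, in which the current set is never empty.

For $A\subseteq H$, write $Z(A)=\sum_{h\in A}e^{-\lambda s(h)}$. Define $\hat Z(A)$ in the same way from the current user's scores. Condition on the current set $A$, which is independent of that user's batch. For the chosen part $A_j$,
$$
\log\frac{Z(A)}{Z(A_j)}=\log\frac{Z(A)}{\hat Z(A)}+\log\frac{\hat Z(A)}{\hat Z(A_j)}+\log\frac{\hat Z(A_j)}{Z(A_j)} .
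$$
We bound the three terms using Lemma 3 with $a^2=\log K$.

- By Jensen's inequality, the first term is at most the average of $\lambda(\hat s(h)-s(h))$ with weights $e^{-\lambda s(h)}/Z(A)$. Its mean is at most $\log K$.
- The second term is at most $\log K$, by the choice of $j$.
- The third term is at most $\log\sum_{j'}\hat Z(A_{j'})/Z(A_{j'})$, where the sum is over nonempty parts. Its mean is at most $\log(Ke^{2a^2})=3\log K$.

The left sides telescope over the $L$ steps. Since $Z(H)\ge e^{-\lambda\min_hs(h)}$,
$$
\lambda\,\mathbb E\big[s(\hat h)-\min_hs(h)\big]\le\mathbb E\log\frac{Z(H)}{Z(\{\hat h\})}\le5L\log K\le10\log k .
$$
By Markov's inequality, the claimed bound fails with probability at most $1/4+1/n\le1/3$. ∎

## C Missing proofs for the lower bounds

### C.1 The variance inequality (Lemma 1)

**Adjacent levels.** Let $1\le j\le J$ and $u=1-(j-1)/J$. Then $0\le\mu_j-\mu_{j-1}\le2\beta u/J$, and $1-\mu_{j-1}^2\ge1-\mu_{j-1}\ge u^2$. The $\chi^2$-divergence of a sign with mean $\mu_j$ from a sign with mean $\mu_{j-1}$ is therefore
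$$
\frac{(\mu_j-\mu_{j-1})^2}{1-\mu_{j-1}^2}\le\frac{4\beta^2}{J^2}.
$$
Fix $M\ge0$, and let $P_j$ be the law of $M$ independent signs with mean $\mu_j$. It follows that
$$
\chi^2(P_j\|P_{j-1})\le\chi_M:=(1+4\beta^2/J^2)^M-1 .
$$

**One coordinate.** Let $\theta_1\sim\nu$ and $V_1\sim P_{\theta_1}$. For a function $f$ of $V_1$, put $F_j=\mathbb E_{P_j}f$ and $\delta_i=F_i-F_{i-1}$. For $j\ge1$, Cauchy–Schwarz gives
$$
(F_j-F_0)^2\le\Big(\sum_{i=1}^j2^{i-j}\Big)\Big(\sum_{i=1}^j2^{j-i}\delta_i^2\Big)\le2\sum_{i=1}^j2^{j-i}\delta_i^2 .
$$
Since $q\le1/4$, we have $\sum_{j\ge i}\nu(j)2^{j-i}\le2\nu(i)=2q\,\nu(i-1)$. By Observation 2,
$$
\sum_{j\ge1}\nu(j)(F_j-F_0)^2\le4q\sum_{i=1}^J\nu(i-1)\,\delta_i^2\le4q\chi_M\sum_{i=1}^J\nu(i-1)\,\mathrm{Var}_{P_{i-1}}f\le4q\chi_M\,\mathbb Ef^2 .
$$
The negative levels satisfy the same bound. Hence
$$
\mathrm{Var}\big(\mathbb E[f\mid\theta_1]\big)\le\sum_j\nu(j)(F_j-F_0)^2\le8q\chi_M\,\mathbb Ef^2. \tag{7}
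$$

**All coordinates.** This step is Witsenhausen's argument [23]. Let $(\theta_i,V_i)$, for $i\le d$, be independent copies of $(\theta_1,V_1)$. The operator $f\mapsto\mathbb E[f\mid\theta_1]$ preserves constants and maps mean-zero functions to mean-zero functions. By (7), its squared $L^2$ norm on mean-zero functions is at most $\rho=\min\{1,8q\chi_M\}$.

Decompose a function of $(V_1,\dots,V_d)$ orthogonally as $f=\sum_{A\subseteq[d]}f_A$. Here $f_A$ depends only on the coordinates in $A$ and has mean zero in each of them. Conditional expectation given $\theta$ is the tensor power of the one-coordinate operator. So the functions $\mathbb E[f_A\mid\theta]$ are orthogonal, with squared norms at most $\rho^{|A|}\,\mathbb Ef_A^2$. Summing over nonempty $A$ gives
$$
\mathrm{Var}\big(\mathbb E[f\mid\theta]\big)\le8q\chi_M\,\mathbb Ef^2. \tag{8}
$$

**A batch.** Let $O$ record the labels of the batch and the positions of $\bot$. It is independent of $\theta$, and it determines the number $M\sim\mathrm{Bin}(m,\gamma)$ of examples other than $\bot$. Given $O$, the batch is a function of $(V_1,\dots,V_d)$ as above, where $V_i$ lists the $M$ values of $w_i$. By convexity of the variance and (8),
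$$
\sum_l\mathrm{Var}_\theta\big(\mathbb E[f_l\mid\theta]\big)\le\mathbb E_O\sum_l\mathrm{Var}_\theta\big(\mathbb E[f_l\mid\theta,O]\big)\le8q\,\mathbb E\chi_M .
$$
Finally, $\mathbb E\chi_M=(1+4\gamma\beta^2/J^2)^m-1\le e^{4m\gamma\beta^2/J^2}-1$. The left side is also at most $\sum_l\mathbb Ef_l^2\le1$. ∎

### C.2 Interactive protocols (Lemma 2, part 1)

Fix $U$. Given the batches, the probability of a transcript $t$ has the form $\prod_if_i(t,S_i)$. Here $f_i(t,S_i)$ is the probability, over the private coins of user $i$, that all of its messages are consistent with $t$.

Consider a transcript that has positive probability on some input. By privacy, it has positive probability on every input, and $f_i(t,S)\le e^\varepsilon f_i(t,S')$ for all $i,S,S'$. Define
$$
F_i(t,\theta)=\mathbb E[f_i(t,S)\mid\theta],\qquad \bar F_i(t)=\mathbb E_\theta F_i(t,\theta),\qquad \ell_i=F_i(t,\theta)/\bar F_i(t).
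$$
Then $\mathbb E_\theta\ell_i=1$ and $\ell_i\ge e^{-\varepsilon}$. The function $S\mapsto f_i(t,S)/\bar F_i(t)-1$ has magnitude at most $e^\varepsilon-1$, so Lemma 1 gives
$$
\mathrm{Var}_\theta(\ell_i)\le(e^\varepsilon-1)^2\kappa\qquad\text{for every }t. \tag{9}
$$

The law of the transcript given $\theta$ is $P_\theta(t)=\prod_iF_i(t,\theta)$. Let $\bar P(t)=\prod_i\bar F_i(t)$. This is the law of the transcript when each user has its own independent copy of $\theta$. Using $-\log x\le(1-x)+(1-x)^2/x$ and (9),
$$
\mathbb E_\theta\,\mathrm{KL}(\bar P\|P_\theta)=\sum_t\bar P(t)\sum_i\mathbb E_\theta[-\log\ell_i]\le ne^\varepsilon(e^\varepsilon-1)^2\kappa\le\tfrac1{50}.
$$
By (1) and Jensen's inequality, $\mathbb E_\theta\,d_{\rm TV}(\bar P,P_\theta)\le0.1$.

If the transcript is drawn from $\bar P$, the output $g$ is independent of $\theta$. The prior is symmetric and $\mathrm{cor}_{-\theta}(g)=-\mathrm{cor}_\theta(g)$, so $\mathrm{cor}_\theta(g)>\beta/2$ has probability at most $1/2$. In the real protocol, this probability is therefore at most $0.6$. Averaging over $U$ contradicts (4). ∎

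### C.3 Non-interactive protocols (Lemma 2, part 2)

We show that (4) requires $\Omega(\log k)$ information about $\theta$, even for an improper learner.

**Claim.** Every law $\nu'$ on $\{-J,\dots,J\}$ satisfies
$$
\big(\mathbb E_{j\sim\nu'}\,\mu_j\big)^2\le\frac{128\beta^2}{\log k}\,\mathrm{KL}(\nu'\|\nu).
$$

*Proof.* Let $X=\mu_{\theta_1}$ and $v=8\beta^2/(J\log(1/q))$. Since $|\mu_j|\le2\beta|j|/J$, we have $\mu_j^2/v\le\frac12|j|\log(1/q)$. Thus $\mathbb Ee^{X^2/v}\le\sum_jq^{|j|/2}\le3$, and so $\mathbb EX^{2l}\le2\,l!\,v^l$ for $l\ge1$. By symmetry of $X$ and the inequality $(2l)!\ge2(l!)^2$,
$$
\mathbb Ee^{tX}\le1+\sum_{l\ge1}\frac{2\,l!\,(vt^2)^l}{(2l)!}\le e^{vt^2}.
$$
The variational formula for KL gives $t\,\mathbb E_{\nu'}\mu_j\le\mathrm{KL}(\nu'\|\nu)+vt^2$ for every real $t$. Optimizing over $t$ gives $(\mathbb E_{\nu'}\mu_j)^2\le4v\,\mathrm{KL}(\nu'\|\nu)$. Now apply (3). ∎

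Suppose that (4) holds. Let $A$ be the indicator of $\mathrm{cor}_\theta(g)>\beta/2$, and let $T'=(U,T,A)$. Given $\theta$, draw a fresh vector $w$, independently of $T'$. Marginally, $w$ is uniform on $\{\pm1\}^d$.

For each value of $T'$, the function $Ag^{\rm o}$ is odd and bounded by 1, so it has mean zero under the uniform law. By (4) and Pinsker's inequality,
$$
\beta/4<\mathbb E[A\,\mathrm{cor}_\theta(g)]=\mathbb E[A\,g^{\rm o}(w)]\le\sqrt{2I(w;T')}. \tag{10}
$$

The coordinates of $w$ are independent, and $w_{<i}$ is generated from $\theta_{<i}$ by fresh noise. Therefore
$$
I(w;T')=\sum_iI(w_i;T',w_{<i})\le\sum_iI(w_i;T',\theta_{<i}).
$$
A sign with mean $\mu$ has divergence at most $\mu^2$ from a uniform sign. Also, $\mathbb E[w_i\mid T',\theta_{<i}]=\mathbb E[\mu_{\theta_i}\mid T',\theta_{<i}]$. Applying the claim to the conditional law of $\theta_i$ gives
$$
I(w;T')\le\frac{128\beta^2}{\log k}\sum_iI(\theta_i;T',\theta_{<i})=\frac{128\beta^2}{\log k}\,I(\theta;T').
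$$
Together with (10), this shows that $I(\theta;T')>2^{-12}\log k$.

On the other hand, the messages $Y_i$ are independent given $(\theta,U)$. Bounding KL by $\chi^2$ and using (9), we get $I(\theta;Y_i\mid U)\le(e^\varepsilon-1)^2\kappa\le3\varepsilon^2\kappa$. Hence, for large $k$,
$$
I(\theta;T')\le3n\varepsilon^2\kappa+\log2\le3\cdot2^{-15}\log k+\log2<2^{-12}\log k .
$$
This is a contradiction. ∎

## D Connection to replicability and statistical queries

*Proof of Theorem 1.* We use the class and the parameters of Section 5. By (5) and (6), it suffices to rule out $\alpha<\gamma\beta/4$ for the values of $B$ below. Both are at most $k^{0.95}$.

**Part 1.** Take $B=300/\zeta$, so that $q\le1/B$. For a fixed classifier $g$, the variable $\mathrm{cor}_\theta(g)$ has mean zero. By (8) with $M=1$, its variance is at most $32q\beta^2$. Chebyshev's inequality gives $\Pr[\mathrm{cor}_\theta(g)>\beta/2]\le128q$.

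Fix the learner's coins. Let $p_g(\theta)$ be the probability that it outputs $g$, and let $\bar p_g=\mathbb E_\theta p_g(\theta)$. Lemma 1, applied to the indicators of the possible outputs, gives $\sum_g\mathrm{Var}_\theta\,p_g\le\kappa$. The probability that both runs return the same $g$ with $\mathrm{cor}_\theta(g)>\beta/2$ is
$$
\sum_g\mathbb E_\theta\big[p_g(\theta)^2\,\mathbf 1\{\mathrm{cor}_\theta(g)>\beta/2\}\big]\le2\kappa+2\cdot128q\sum_g\bar p_g^2\le\frac{272}B<0.95\,\zeta .
$$
If $\alpha<\gamma\beta/4$, the learner's guarantee makes this probability, averaged over the coins, at least $0.95\,\zeta$. This is a contradiction.

**Part 2.** Take $B=80Q^3$. Let the oracle answer a query $f$ with its prior mean $\mathbb E_\theta\mathbb E[f\mid\theta]$ whenever that answer is valid, and with the true mean otherwise.

Consider the run in which every answer is the prior mean. Its queries and output are independent of $\theta$. By Lemma 1 and Chebyshev's inequality, some answer in that run is invalid with probability at most $Q\cdot Q^2\kappa\le0.1$. Otherwise, it coincides with the real run. The symmetry argument of Appendix C.2 then gives $\Pr[\mathrm{cor}_\theta(g)>\beta/2]\le0.6$, which contradicts (4). ∎
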